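# The Order of the Convergence Rate of the Horn–Schunck Optical Flow Algorithm for Every Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Tarnec, Destrempes, Cloutier, and Garcia proved that the Horn–Schunck (HS) iteration on an $n$-dimensional rectangular lattice converges when the intensity gradients span $\mathbb R^n$. Their proof gives no rate. Under the same hypotheses, we determine the spectral gap of the iteration up to constant factors, for every image. The gap is comparable to a number read from a pyramid of structure tensors, which is defined by an explicit local recursion. The factors depend only on $n$ and on a constant comparing the discrete Laplacian with the nearest-neighbor one. For the standard finite-difference schemes, including the original one, they are independent of the image, its size, and the regularization weight. For these schemes, the pyramid also gives the order of the number of iterations needed in the maximum norm, locates the parts of the image where convergence is slow, and counts the slow modes, again up to constants. An example shows that ordinary windowed structure tensors can misjudge the gap by an unbounded factor.

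**Key words.** optical flow, Horn–Schunck algorithm, rate of convergence, structure tensor, matrix-valued potential

**AMS subject classifications.** 68U10, 65F10, 65N22, 35J10

## 1. Introduction

The Horn–Schunck (HS) algorithm [10] estimates a displacement field by repeating two operations at each pixel. It averages the neighboring displacements, and it corrects the average along the intensity gradient. Le Tarnec, Destrempes, Cloutier, and Garcia [14] proved that this iteration converges, in any dimension $n$, whenever the gradients span $\mathbb R^n$. They also showed that the problem is ill-posed otherwise.

This criterion does not say how many iterations are needed, and that number varies enormously from one image to another. Horn and Schunck related it to the width of the largest uniform region. Uniform regions are not the only obstacle, however. A gradient constrains a single component of the displacement, so an error can survive for a long time in a region of strong contrast by following the level sets of the image.

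The purpose of this paper is to replace the rank criterion by a two-sided estimate valid for every image. At each pixel and each scale $2^k$ we define an $n\times n$ matrix $S_k$. The matrix $S_1$ is a normalized structure tensor. The following ones are obtained by alternately saturating and averaging. We prove that the spectral radius $\rho$ of the HS iteration satisfies
$$1-\rho\;\asymp\;\max_{k\ge1}\ \min_{x}\ \lambda_{\min}\big(S_k(x)\big),$$
with constants that depend only on the dimension and the discrete Laplacian. The right side is positive exactly when the gradients span $\mathbb R^n$, so the theorem of [14] is recovered. For the standard finite-difference schemes, we also show that the pixels where $S_k$ is nearly singular mark the region that can remain unconverged after about $4^k$ iterations. No regularity or statistical assumption is made on the image.

Section 2 fixes the notation, and section 3 reviews earlier work. In section 4 we define the pyramid and state the results. The estimate of the gap is proved in section 5, the pixelwise estimates in section 6, and the count of slow modes in section 7. Appendix A collects elementary facts about the standard schemes. Appendix B shows that ordinary structure tensors do not suffice.

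## 2. Statement of the problem

Let $\Lambda=\prod_{\ell=1}^n\{0,\dots,N_\ell-1\}$ be a lattice of $N\ge2$ pixels. A displacement field is a map $u:\Lambda\to\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. We set $\|u\|^2=\sum_x|u(x)|^2$ and $\|u\|_\infty=\max_x|u(x)|$. Distances between pixels are measured in the maximum norm $|\cdot|_\infty$, and $\mathcal I$ denotes the identity.

The discrete Laplacian is a positive multiple of $M-\mathcal I$, where $Mu(x)=\sum_y\lambda_{xy}u(y)$ and $\lambda_{xy}\ge0$. The hypotheses of [14] are the following:

- (H1) $\lambda_{xy}=\lambda_{yx}$ for all $x,y$.
- (H2) $\sum_y\lambda_{xy}=1$ for all $x$.
- (H3) The graph whose edges are the pairs with $\lambda_{xy}>0$ is connected.

Let $g(x)$ be the intensity gradient, $I_t(x)$ the time derivative, and $\alpha>0$ the regularization parameter. Put
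$$V(x)=\frac{g(x)g(x)^T}{\alpha},\qquad D=\mathcal I+V,\qquad P(x)=D(x)^{-1}=\mathcal I-\frac{g(x)g(x)^T}{\alpha+|g(x)|^2}.$$
These matrices act on fields pixel by pixel. The HS system is $(D-M)u=-I_tg/\alpha$, and the HS iteration is
$$u^{m+1}=Qu^m-\frac{I_t\,g}{\alpha+|g|^2},\qquad Q=PM.\tag{2.1}$$

By (H1) and (H2),
$$\langle(D\mp M)u,u\rangle=\frac12\sum_{x,y}\lambda_{xy}|u(x)\mp u(y)|^2+\langle Vu,u\rangle.\tag{2.2}$$
Hence $Q$, which is self-adjoint for the inner product $\langle Du,v\rangle$, has its spectrum in $[-1,1]$. By (H3), the kernel of $D-M$ consists of the uniform fields orthogonal to every $g(x)$. The right side of the system is orthogonal to this kernel, so a solution $u^*$ always exists. Moreover $u^m-u^*=Q^m(u^0-u^*)$, so it suffices to study the powers of $Q$.

Let $E(u)$ be the sum of $|u(x)-u(y)|^2$ over the unordered pairs of nearest neighbors of $\Lambda$. Let $\Gamma\ge1$ be a constant such that
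$$\Gamma^{-1}E(u)\le\langle(\mathcal I-M)u,u\rangle\le\Gamma E(u)\quad\text{for all }u.\tag{2.3}$$
Such a constant exists under (H1)–(H3), because both forms vanish exactly on the uniform fields.

The boundary condition is encoded by the folding map $\varphi:\mathbb Z^n\to\Lambda$. It is defined coordinatewise by
$$\varphi_\ell(z)=z\quad(0\le z<N_\ell),\qquad\varphi_\ell(-1-z)=\varphi_\ell(z),\qquad\varphi_\ell(z+2N_\ell)=\varphi_\ell(z),$$
and it does not increase distances. We call *standard schemes* those of [14, section 6], namely
$$Mu(x)=\sum_{\zeta\in\{-1,0,1\}^n\setminus\{0\}}\gamma_{|\zeta|_1}\,u(\varphi(x+\zeta)),\tag{2.4}$$
where the weights are nonnegative, their sum over $\zeta$ is $1$, and $\gamma_1>0$. They satisfy (H1)–(H3) [14, section 7], and one can take $\Gamma\le C(n)/\gamma_1$ (Appendix A). The original HS scheme has $n=2$, $\gamma_1=1/6$, and $\gamma_2=1/12$.

## 3. Previous results

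Theorem 4.1 of [14] states that, under (H1)–(H3), the system has a unique solution if and only if the gradients have rank $n$, and that (2.1) then converges to it. Its proof obtains $\|Q^N\|<1$ by compactness. The well-posedness of the continuous problem is due to Schnörr [17]. We know of no earlier estimate that gives the order of $1-\rho(Q)$ for all images. The solvers of Kyng et al. [13] can approximate the smallest eigenvalue of matrices such as $D-M$ numerically, but they do not describe it in terms of the image.

The matrix $D-M$ is a discrete Schrödinger operator with the nonnegative matrix-valued potential $V$. For scalar potentials, the bottom of the spectrum is estimated from both sides by capacities (see [12] and its references). Eigenvalues are counted through local averages [8] or through the landscape function [6]. The matrix case behaves differently. Dall'Ara [4] explains that the natural extension of the capacitary criterion fails, and that a potential of rank one can confine through the oscillation of its kernel. He obtains a characterization of discrete spectrum under a matrix $A_\infty$ condition, and Davey and Isralowitz [5] prove Fefferman–Phong inequalities under reverse Hölder and further structural conditions. We impose no condition of this kind.

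Our construction uses several known ideas.

- The filter is that of the Gaussian pyramid [3], and the matrices resemble the affine structure tensors of [18].
- The recursion is of Riccati type. Luettgen, Karl, and Willsky [15] used such a recursion on a quadtree, as a replacement for the HS smoothness term. Irving, Fieguth, and Willsky [11] introduced overlapping trees.
- The comparison of Euclidean capacities with capacities on trees [16] is a scalar precedent.
- The proofs use square sums of errors of affine approximation, as in [7], and the almost orthogonality of scales familiar from multilevel methods [2].

What is new here is a recursion that matches the HS operator itself, for arbitrary $V$, with no logarithmic loss.

## 4. Statement of the main result

Extend $V$ to $\mathbb Z^n$ by $V(z)=V(\varphi(z))$. Let $\mathcal J=\mathbb R^n\times\mathbb R^{n\times n}$. At level $k$ and position $x$, an element $(p,G)\in\mathcal J$ represents the affine field $z\mapsto p+2^{-k}G(z-x)$.

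For $\xi\in\{-2,\dots,2\}^n$, define
$$w_\xi=\prod_{\ell=1}^n\frac1{16}\binom4{\xi_\ell+2},\qquad T_\xi(p,G)=\Big(p+\tfrac12G\xi,\ \tfrac12G\Big).$$
The weights $w_\xi$ sum to $1$. The map $T_\xi$ rewrites an affine field given at level $k+1$ and position $x$ as one at level $k$ and position $x+2^k\xi$.

We define positive semidefinite operators $F_k(x)$ on $\mathcal J$ by $F_0(x)(p,G)=(V(x)p,0)$ and
$$F_{k+1}(x)=\sum_\xi w_\xi\,T_\xi^T\,\Phi_k\big(F_k(x+2^k\xi)\big)\,T_\xi,\qquad\Phi_k(F)=F(\mathcal I+4^kF)^{-1}.\tag{4.1}$$
Let $S_k(x)$ be the upper left $n\times n$ block of $F_k(x)$, so that $\langle S_k(x)p,p\rangle=\langle F_k(x)(p,0),(p,0)\rangle$. Finally, put
$$\sigma_k(x)=\lambda_{\min}(S_k(x)),\qquad\sigma_*=\sup_{k\ge1}\ \min_{x\in\Lambda}\sigma_k(x).$$

For example, $S_1(x)$ is the average of $gg^T/(\alpha+|g|^2)$ around $x$ with the weights $w_\xi$. In general, $S_k(x)$ depends only on the gradients at distance less than $2^{k+1}$ from $x$. Since $0\le\Phi_k(F)\le4^{-k}\mathcal I$, we have
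$$S_k(x)\le4^{1-k}\mathcal I,\qquad F_k(x)\le C(n)\,4^{-k}\mathcal I\qquad(k\ge1).\tag{4.2}$$
In particular $\sigma_*\le1$, and the supremum is attained. When $\sigma_*>0$, only $O(1+\log(1/\sigma_*))$ levels are needed to find it. By periodicity, each level costs $O(N)$ arithmetic operations for fixed $n$.

**Theorem 4.1.** *There are constants $c,C>0$, depending only on $n$, with the following property. Under (H1), (H2), and (H3), for every lattice, every image, and every $\alpha>0$,*
$$c\,\Gamma^{-1}\sigma_*\ \le\ 1-\rho(Q)\ \le\ C\,\Gamma\,\sigma_*.$$
*Moreover, $\sigma_*>0$ if and only if the gradients $g(x)$ span $\mathbb R^n$.*

The next two results use more of the pyramid than the number $\sigma_*$. Let $\theta\in(0,1]$ be the constant of Lemma 5.3, which depends only on $n$. For $k\ge1$, define the *aperture set* of level $k$, and the volume of a window of that level, by
$$Z_k=\{x\in\Lambda:\sigma_k(x)\le\theta\,4^{-k}\},\qquad N^{(k)}=\prod_{\ell=1}^n\min(2^k,N_\ell).$$

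**Theorem 4.2.** *For a standard scheme, the following hold with constants $c,C>0$ depending only on $n$ and $\gamma_1$.*

1. *If the gradients span $\mathbb R^n$, then $\|Q^me\|_\infty\le Ce^{-c\sigma_*m}\|e\|_\infty$ for all $e$ and $m$. The least $m$ such that $\|Q^me\|_\infty\le\frac12\|e\|_\infty$ for all $e$ lies between $c/\sigma_*$ and $C/\sigma_*$.*
2. *For all $k\ge1$, $m\ge0$, $x\in\Lambda$, and every field $e$,*
$$|(Q^me)(x)|\le C\Big(\exp\big(-c\,m\,4^{-k}\big)+\exp\big(-c\,2^{-k}\operatorname{dist}(x,Z_k)\big)\Big)\|e\|_\infty,$$
*where the second term is zero if $Z_k$ is empty.*
3. *If $x\in Z_k$, there is a field $e$ with $\|e\|_\infty\le1$ such that*
$$\max_{|y-x|_\infty<2^{k+1}}|(Q^me)(y)|\ge c\qquad\text{for all }m\le c\,4^k.$$

**Theorem 4.3.** *For a standard scheme, let $\mathcal N(t)$ be the number of eigenvalues of $Q$ of modulus at least $1-t$, counted with multiplicity. There are $c,C>0$, depending only on $n$ and $\gamma_1$, such that for all $k\ge1$,*
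$$\mathcal N(c\,4^{-k})\le C\,\frac{\operatorname{Card}Z_k}{N^{(k)}},\qquad\mathcal N(C\,4^{-k})\ge c\,\frac{\operatorname{Card}Z_k}{N^{(k)}}.$$

We have not tried to optimize the constants.

## 5. Proof of the main result

In this section, $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line. The three lemmas hold for any field $V$ of symmetric positive semidefinite matrices. Define
$$\mathcal E(u)=E(u)+\langle Vu,u\rangle,\qquad\nu=\min_{u\ne0}\frac{\mathcal E(u)}{\|u\|^2}.$$

**Lemma 5.1.** *Under (H1)–(H3), $\ \frac1{4\Gamma}\min(1,\nu)\le1-\rho(Q)\le\Gamma\min(1,\nu)$.*

*Proof.* Let $\beta_\pm=\min_{u\ne0}\langle(D\mp M)u,u\rangle/\langle Du,u\rangle$. The extreme eigenvalues of $Q$ are $1-\beta_+$ and $-1+\beta_-$, so $1-\rho(Q)=\min(\beta_+,\beta_-)$. By (2.3) and $D\ge\mathcal I$, we have $\beta_+\le\Gamma\nu$. This gives the upper bound, and it settles the case $\nu=0$. If $\nu>0$, then
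$$\langle Du,u\rangle\le(1+\nu^{-1})\,\mathcal E(u)\le\Gamma(1+\nu^{-1})\langle(D-M)u,u\rangle,$$
so $\beta_+\ge\min(1,\nu)/(2\Gamma)$.

It remains to prove $\beta_-\ge\beta_+/2$. We use the even map $\Psi(a)=aa^T/|a|$, with $\Psi(0)=0$, which is known from phase retrieval [1]. If $a,b\neq0$ make an angle $\vartheta$, then
$$2|a+b|^2-|\Psi(a)-\Psi(b)|^2=(|a|-|b|)^2+2|a||b|(1+\cos\vartheta)^2\ge0.$$
The left side is also nonnegative if $a$ or $b$ vanishes.

Given $u$, let $u^{(\ell)}(x)$ be column $\ell$ of $\Psi(u(x))$. These columns are multiples of $u(x)$ by scalars whose squares sum to $1$. Thus $\sum_\ell\langle Du^{(\ell)},u^{(\ell)}\rangle=\langle Du,u\rangle$, and the same holds with $V$ in place of $D$. By (2.2),
$$\beta_+\langle Du,u\rangle\le\sum_\ell\langle(D-M)u^{(\ell)},u^{(\ell)}\rangle\le2\langle(D+M)u,u\rangle.\qquad\blacksquare$$

The next two lemmas rest on the identity
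$$\langle\Phi_j(F)b,b\rangle=\min_{\delta\in\mathcal J}\Big\{4^{-j}|\delta|^2+\langle F(b+\delta),b+\delta\rangle\Big\},\tag{5.1}$$
where the minimum is attained at $b+\delta=(\mathcal I+4^jF)^{-1}b$. In the first lemma, a field supplies competitors $\delta$. In the second, the minimizers $\delta$ supply a field.

**Lemma 5.2.** *For every $k\ge1$ and every field $u$,*
$$\sum_{x\in\Lambda}\langle S_k(x)u(x),u(x)\rangle\le C\,\mathcal E(u).$$

*Proof.* Consider $v=u\circ\varphi$ on the torus $\mathbb T=\prod_\ell\mathbb Z/2N_\ell\mathbb Z$, on which the $F_j$ are also defined. Its frequencies $\omega$ have coordinates in $(\pi/N_\ell)\mathbb Z\cap(-\pi,\pi]$. We normalize the coefficients $\hat v(\omega)$ so that the Fourier transform is unitary. The torus consists of $2^n$ mirror copies of $\Lambda$, and $v$ does not change across the mirrors. Since $4\sin^2(t/2)\ge4t^2/\pi^2$ for $|t|\le\pi$, we obtain
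$$\sum_\omega|\omega|^2|\hat v(\omega)|^2\le C\,E(u),\qquad\sum_{x\in\mathbb T}\langle V(x)v(x),v(x)\rangle=2^n\langle Vu,u\rangle.\tag{5.2}$$

Let $\Theta_j$ be the set of frequencies with $|\omega|_\infty\le\pi2^{-j}$. Let $L_jv$ be the part of $v$ with frequencies in $\Theta_j$, viewed as a trigonometric polynomial on $\mathbb R^n$. Put
$$J_j(x)=\big(L_jv(x),\ 2^j\nabla L_jv(x)\big),\qquad\delta_j(x,\xi)=J_j(x+2^j\xi)-T_\xi J_{j+1}(x).$$
We have $L_0v=v$ on $\mathbb T$. All these quantities are real, except possibly the second components of $J_0$ and $\delta_0$. We replace those by their real parts, which can only decrease $|\delta_0|$.

Write $\eta=2^j\omega$. Before real parts are taken, $\delta_j(\cdot,\xi)$ is obtained from $v$ by a Fourier multiplier. It vanishes outside $\Theta_j$, and it equals
$$\big(e^{\mathrm i\eta\cdot\xi}-1-\mathrm i\eta\cdot\xi,\ \ \mathrm i\eta^T(e^{\mathrm i\eta\cdot\xi}-1)\big)\ \text{ on }\Theta_{j+1},\qquad e^{\mathrm i\eta\cdot\xi}(1,\mathrm i\eta^T)\ \text{ on }\Theta_j\setminus\Theta_{j+1}.$$
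In both cases its norm is at most $C|\eta|^2$; in the second case we use $\pi/2<|\eta|_\infty\le\pi$. Therefore, for each $\xi$,
$$\sum_{j\ge0}4^{-j}\|\delta_j(\cdot,\xi)\|^2\le C\sum_{\omega\neq0}|\omega|^4|\hat v(\omega)|^2\sum_{j\ge0:\ 2^j\le\pi/|\omega|_\infty}4^j\le C\,E(u).\tag{5.3}$$

By (4.1) and (5.1),
$$\langle F_{j+1}J_{j+1},J_{j+1}\rangle(x)\le\sum_\xi w_\xi\Big(4^{-j}|\delta_j(x,\xi)|^2+\langle F_jJ_j,J_j\rangle(x+2^j\xi)\Big).$$
We sum over $x\in\mathbb T$ and iterate from $j=k-1$ down to $j=0$. With (5.2) and (5.3), this gives
$$\sum_{x\in\mathbb T}\langle F_kJ_k,J_k\rangle(x)\le C\,\mathcal E(u).$$

Finally, write $(v,0)=J_k+r$, where $r=(v-L_kv,\,-2^k\nabla L_kv)$. By (5.2),
$$\|r\|^2=\|v-L_kv\|^2+4^k\|\nabla L_kv\|^2\le C\,4^kE(u).\tag{5.4}$$
By (4.2), $\langle S_kv,v\rangle\le2\langle F_kJ_k,J_k\rangle+C4^{-k}|r|^2$ at every point. Summing over $\mathbb T$ and discarding the nonnegative terms outside $\Lambda$ proves the lemma. ■

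**Lemma 5.3.** *There is a constant $\theta\in(0,1]$, depending only on $n$, with the following property. If $k\ge1$, $x\in\Lambda$, and $\sigma_k(x)\le\theta4^{-k}$, then there is a field $u$, supported in $\{y\in\Lambda:|y-x|_\infty<2^{k+1}\}$, such that*
$$\|u\|_\infty\le1,\qquad\|u\|^2\ge c\,N^{(k)},\qquad\mathcal E(u)\le C\,4^{-k}\|u\|^2.$$

*Proof.* Write $\sigma=\sigma_k(x)$, and choose a unit vector $p$ with $\langle S_k(x)p,p\rangle=\sigma$. We first build a finitely supported field on $\mathbb Z^n$. There, $\tilde E$ and $\tilde{\mathcal E}$ denote the analogues of $E$ and $\mathcal E$, and $\Delta_0$ denotes the nearest-neighbor Laplacian. Thus $\tilde E(v)=-\langle v,\Delta_0v\rangle$.

*Step 1: a random descent of the pyramid.* Let $\xi_0,\dots,\xi_{k-1}$ be independent with law $w$. Start from $X_k=x$ and $a_k=(p,0)$. For $j=k-1,\dots,0$, set
$$X_j=X_{j+1}+2^j\xi_j,\qquad a_j=T_{\xi_j}a_{j+1}+\delta_j,$$
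where $\delta_j$ is the minimizer in (5.1) for $F=F_j(X_j)$ and $b=T_{\xi_j}a_{j+1}$. Let $p_0$ be the first component of $a_0$, and put $\varepsilon_j^2=4^{-j}\,\mathbb E|\delta_j|^2$. Applying (4.1) and (5.1) successively gives
$$\sigma=\sum_{j<k}\varepsilon_j^2+\mathbb E\langle V(X_0)p_0,p_0\rangle.\tag{5.5}$$

We also set $\delta_k=(p,0)$ and $\varepsilon_k=2^{-k}$. Write $\delta_j=(q_j,H_j)$ and $Y_j=X_0-X_j=\sum_{i<j}2^i\xi_i$. The definition of $T_\xi$ gives
$$p_0=\sum_{j=0}^k\big(q_j+2^{-j}H_jY_j\big).\tag{5.6}$$
The pair $(X_j,\delta_j)$ depends only on $\xi_j,\dots,\xi_{k-1}$, so it is independent of $Y_j$.

*Step 2: the law $h_j$ of $Y_j$.* A coordinate of $\xi_i$ is the sum of four fair bits, minus $2$. Hence the coordinates of $Y_j$ are independent, and each is the sum of four independent uniform variables on $\{0,\dots,2^j-1\}$, minus $2(2^j-1)$.

The uniform law is bounded by $2^{-j}$, and its first difference has $\ell^1$ norm $2^{1-j}$. It follows that $h_j\le2^{-jn}$. It also follows that the first and second differences of $h_j$ in a coordinate direction are bounded by $C2^{-j(n+1)}$ and $C2^{-j(n+2)}$, respectively. Moreover, $h_j(y)=0$ unless $|y|_\infty\le2^{j+1}-2$.

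Let $\kappa$ be $h_j$ or one of the functions $y\mapsto2^{-j}y_\ell h_j(y)$. By the product rule,
$$|\kappa|\le C2^{-jn},\qquad|\Delta_0\kappa|\le C2^{-j(n+2)},\qquad\kappa(y)=\Delta_0\kappa(y)=0\ \text{ if }|y|_\infty>2^{j+1}.\tag{5.7}$$
Finally, $X_j$ takes its values in $x+2^j\mathbb Z^n$, and $2^{-j}(X_j-x)$ has law $h_{k-j}$. Therefore
$$\mathbb P(X_j=y)\le2^{-(k-j)n}.\tag{5.8}$$

*Step 3: the averaged field.* Define
$$v(z)=2^{kn}\,\mathbb E\big[p_0\mathbf 1_{X_0=z}\big],\qquad\big(\bar q_j(y),\bar H_j(y)\big)=2^{kn}\,\mathbb E\big[\delta_j\mathbf 1_{X_j=y}\big].$$
The field $v$ vanishes unless $|z-x|_\infty<2^{k+1}$. By (5.6) and independence, $v=\sum_{j=0}^kv_j$, where
$$v_j(z)=\sum_{y\in x+2^j\mathbb Z^n}h_j(z-y)\Big(\bar q_j(y)+2^{-j}\bar H_j(y)(z-y)\Big).$$
The Cauchy–Schwarz inequality and (5.8) give
$$\sum_y\big(|\bar q_j(y)|^2+|\bar H_j(y)|^2\big)\le2^{(k+j)n}\,4^j\varepsilon_j^2.$$
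The cubes of radius $2^{j+1}$ centered on $x+2^j\mathbb Z^n$ contain at most $5^n2^{jn}$ points each, and no point belongs to more than $5^n$ of them. Thus (5.7) yields
$$\|v_j\|\le C\,2^{kn/2}\,2^j\varepsilon_j,\qquad\|\Delta_0v_j\|\le C\,2^{kn/2}\,2^{-j}\varepsilon_j.\tag{5.9}$$

In each term $\langle v_i,\Delta_0v_j\rangle$, we let $\Delta_0$ act on the field with the larger index. This gives
$$\tilde E(v)\le C\,2^{kn}\sum_{i,j}2^{-|i-j|}\varepsilon_i\varepsilon_j\le C\,2^{kn}\sum_{j=0}^k\varepsilon_j^2\le C\,2^{kn}(4^{-k}+\sigma).$$
The Cauchy–Schwarz inequality, (5.8) with $j=0$, and (5.5) also give
$$\sum_z\langle V(z)v(z),v(z)\rangle\le2^{kn}\,\mathbb E\langle V(X_0)p_0,p_0\rangle\le2^{kn}\sigma.$$
Since $\sigma\le4^{-k}$, we conclude that $\tilde{\mathcal E}(v)\le C2^{kn}4^{-k}$.

*Step 4: the size of the field.* We have $v_k=\psi p$, where $\psi(z)=2^{kn}h_k(z-x)\in[0,1]$. The function $\psi$ has sum $2^{kn}$ and is supported on at most $4^n2^{kn}$ points. Hence $\|v_k\|\ge2^{-n}2^{kn/2}$. By (5.9) and (5.5),
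$$\|v-v_k\|\le C\,2^{kn/2}\sum_{j<k}2^j\varepsilon_j\le C\,2^{kn/2}\,2^k\sqrt\sigma\le C\sqrt\theta\,2^{kn/2}.$$
We fix $\theta$ so that the last constant $C\sqrt\theta$ is at most $2^{-n-1}$.

Now let $v'=v/\max(1,|v|)$. The projection onto the unit ball is 1-Lipschitz, fixes the values of $v_k$, and multiplies each vector by a scalar in $[0,1]$. Therefore
$$\|v'\|_\infty\le1,\qquad\|v'\|^2\ge4^{-n-1}2^{kn},\qquad\tilde{\mathcal E}(v')\le C\,2^{kn}4^{-k}.$$

*Step 5: return to $\Lambda$.* Tile $\mathbb Z^n$ by the translates of $\Lambda$ by $\prod_\ell N_\ell\mathbb Z$. The map $\varphi$ identifies each tile $B$ with $\Lambda$, preserving nearest neighbors and $V$. Let $u_B$ be the field on $\Lambda$ corresponding to $v'|_B$. It has the required support, because $\varphi$ does not increase distances and $\varphi(x)=x$.

We have $\sum_B\|u_B\|^2=\|v'\|^2$ and $\sum_B\mathcal E(u_B)\le\tilde{\mathcal E}(v')$. So, for a sufficiently small $c_0=c_0(n)>0$,
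$$\sum_B\Big(\|u_B\|^2-c_0\,4^k\,\mathcal E(u_B)\Big)\ge c\,2^{kn}.$$
At most $6^n2^{kn}/N^{(k)}$ tiles meet the support of $v'$. One term of the sum is therefore at least $c\,N^{(k)}$, and the corresponding $u_B$ has all the stated properties. ■

*Proof of Theorem 4.1.* Applying Lemma 5.2 to a minimizer for $\nu$ gives $\min_x\sigma_k(x)\le C\nu$ for every $k\ge1$. With (4.2), this yields $\sigma_*\le C\min(1,\nu)$.

Conversely, suppose that $\nu>0$. Let $C_1$ be the constant in the energy bound of Lemma 5.3, and let $k\ge1$ be the least integer with $C_14^{-k}<\nu$. By that lemma, $Z_k$ is empty, so $\sigma_*>\theta4^{-k}$. Either $k=1$, or $C_14^{1-k}\ge\nu$. In both cases $\sigma_*\ge c\min(1,\nu)$.

Thus $\sigma_*$ is comparable to $\min(1,\nu)$, and Lemma 5.1 gives the estimate of the gap. Finally, $\mathcal E(u)=0$ if and only if $u$ is uniform and orthogonal to all the gradients. Hence $\nu>0$ if and only if the gradients span $\mathbb R^n$. ■

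## 6. Convergence pixel by pixel

In this section and the next, the scheme is standard, and constants may depend on $n$ and $\gamma_1$. Appendix A shows that, for $m\ge1$ and $R>0$,
$$\sum_{y:\,|y-x|_\infty\ge R}M^m(x,y)\le2n\,e^{-R^2/(2m)},\qquad M^m(x,y)\le\frac C{\prod_\ell\min(\sqrt m,N_\ell)}.\tag{6.1}$$
Since $0\le P(x)\le\mathcal I$, we also have
$$|(Q^me)(x)|\le\sum_yM^m(x,y)\,|e(y)|.\tag{6.2}$$
In particular, $Q$ does not increase $\|\cdot\|_\infty$.

The following lemma is a discrete version of a classical argument for Schrödinger semigroups [19]. It holds for any positive semidefinite field $V$, as does (6.2).

**Lemma 6.1.** *If $\rho(Q)\le1-1/\tau$ with $\tau\ge1$, then $\|Q^me\|_\infty\le Ce^{-m/(4\tau)}\|e\|_\infty$ for all $e$ and $m$.*

*Proof.* We may assume $\|e\|_\infty=1$ and $m>4\tau$. For any field $f$, we have $\langle DQf,Qf\rangle=\langle PMf,Mf\rangle\le\|f\|^2$. By self-adjointness and $D\ge\mathcal I$, it follows that
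$$\|Q^jf\|\le\rho(Q)^{j-1}\|f\|\qquad(j\ge1).$$

Fix $x$, and put $R=m/\sqrt\tau$ and $r=\lfloor m/2\rfloor$. Split $e=e'+e''$, where $e'$ is the restriction of $e$ to the pixels at distance at most $R$ from $x$. By (6.1) and (6.2), $|(Q^me'')(x)|\le2n\,e^{-m/(2\tau)}$.

For $e'$, we have $\|e'\|^2\le\prod_\ell\min(3R,N_\ell)$. We apply (6.2) to $Q^r$ and use the Cauchy–Schwarz inequality:
$$|(Q^me')(x)|\le\Big(\max_yM^r(x,y)\Big)^{1/2}\|Q^{m-r}e'\|\le C\Big(\frac{3R}{\sqrt r}\Big)^{n/2}\rho(Q)^{m-r-1}\le C\Big(\frac m\tau\Big)^{n/4}e^{-m/(2\tau)}.$$
Both contributions are at most $Ce^{-m/(4\tau)}$. ■

*Proof of Theorem 4.2.* (1) The upper bounds follow from Theorem 4.1, Lemma 6.1, and $\sigma_*\le1$. If $Q^m$ halves the maximum norm of every field, then $m\ge1$ and $\rho(Q)^m\le\frac12$. By Bernoulli's inequality, $m(1-\rho(Q))\ge\frac12$, so $m\ge c/\sigma_*$.

(2) Let $V'=V+4^{-k}\mathbf 1_{Z_k}\mathcal I$, and define $P'$, $Q'$, and $\mathcal E'$ accordingly. Lemma 5.2 gives
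$$\theta\,4^{-k}\sum_{x\notin Z_k}|u(x)|^2\le C\,\mathcal E(u).\tag{6.3}$$
Hence $\mathcal E'(u)\ge c4^{-k}\|u\|^2$ for all $u$. Lemmas 5.1 and 6.1, applied to $V'$, give a constant $c_1>0$ such that
$$\|Q'^jf\|_\infty\le C\exp(-c_1j4^{-k})\|f\|_\infty\qquad(j\ge0).\tag{6.4}$$
This proves the claim if $Z_k$ is empty. The claim is trivial if $x\in Z_k$. So assume that $d=\operatorname{dist}(x,Z_k)$ is finite and at least $1$, and that $\|e\|_\infty=1$.

We use the telescoping identity
$$Q^me=Q'^me+\sum_{j=0}^{m-1}Q'^jf_j,\qquad f_j=(P-P')MQ^{m-1-j}e.$$
Since $P-P'=P(V'-V)P'$, each $f_j$ is supported in $Z_k$ and satisfies $\|f_j\|_\infty\le4^{-k}$. In particular, the term $j=0$ vanishes at $x$.

For $j\ge1$, we can bound $|(Q'^jf_j)(x)|$ by (6.4), and also by (6.2) and the first estimate in (6.1). The geometric mean of the two bounds gives
$$|(Q'^jf_j)(x)|\le C4^{-k}\exp\Big(-\frac{c_1j}{2\cdot4^k}-\frac{d^2}{4j}\Big)\le C4^{-k}\exp\Big(-\frac{c_1j}{4^{k+1}}\Big)\exp\Big(-\frac{\sqrt{c_1}\,d}{2^{k+1}}\Big).$$
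The sum over $j$ is at most $C\exp(-c\,2^{-k}d)$. The term $Q'^me$ is bounded by (6.4).

(3) Let $e$ be the field given by Lemma 5.3. For $t\in[-1,1]$, we have $(1-t^m)^2\le2m(1-t)$. The spectral theorem for the inner product $\langle D\cdot,\cdot\rangle$ gives
$$\|e-Q^me\|^2\le2m\langle(D-M)e,e\rangle\le C\,m\,4^{-k}\|e\|^2.$$
For $m\le c4^k$, this is at most $\|e\|^2/4$. The restriction of $Q^me$ to the window $|y-x|_\infty<2^{k+1}$, which contains the support of $e$, then has squared norm at least $\|e\|^2/4\ge cN^{(k)}$. The window contains at most $4^nN^{(k)}$ pixels, and the claim follows. ■

## 7. The number of slow modes

*Proof of Theorem 4.3.* For the lower bound, choose a maximal subset of $Z_k$ whose points are at mutual distance at least $2^{k+2}$. It has at least $8^{-n}\operatorname{Card}Z_k/N^{(k)}$ points. The fields given by Lemma 5.3 at these points have supports at mutual distance at least $2$. They are therefore orthogonal for both forms $\langle D\cdot,\cdot\rangle$ and $\langle(D-M)\cdot,\cdot\rangle$. On their span,
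$$\langle(D-M)u,u\rangle\le C4^{-k}\langle Du,u\rangle,$$
and the min–max principle gives the lower bound.

For the upper bound, let $t=c4^{-k}\le\frac12$. Let $U_+$ and $U_-$ be spanned by the eigenvectors of $Q$ with eigenvalues in $[1-t,1]$ and $[-1,-1+t]$, respectively. For $u\in U_\pm$, (2.2) gives
$$\langle(D\mp M)u,u\rangle\le t\big(\|u\|^2+\langle Vu,u\rangle\big)\le t\|u\|^2+\tfrac12\langle(D\mp M)u,u\rangle.$$
Thus $\langle(D\mp M)u,u\rangle\le2t\|u\|^2$.

Let $s(x)=(-1)^{x_1+\dots+x_n}$. Nearest neighbors have $\lambda_{xy}\ge\gamma_1$, so
$$\gamma_1\mathcal E(u)\le\langle(D-M)u,u\rangle,\qquad\gamma_1\mathcal E(su)\le\langle(D+M)u,u\rangle.$$
It therefore suffices to bound the dimension of a space $U$ on which $\mathcal E(u)\le(2t/\gamma_1)\|u\|^2$. We then apply the bound to $U_+$ and to $sU_-$.

Let $Ku$ be the restriction of $L_k(u\circ\varphi)$ to $Z_k$. If $c$ is small enough, (6.3) and (5.4) show that every $u\in U$ satisfies
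$$\|u\mathbf 1_{\Lambda\setminus Z_k}\|\le\tfrac14\|u\|,\qquad\|u\circ\varphi-L_k(u\circ\varphi)\|\le\tfrac14\|u\|.$$
Hence $\|Ku\|\ge\frac12\|u\|$ on $U$, and $\dim U\le4\operatorname{tr}(K^TK)$.

The extension $u\mapsto u\circ\varphi$ has norm $2^{n/2}$. The orthogonal projection $L_k$ has all its diagonal entries equal to
$$\frac{\operatorname{Card}\Theta_k}{\operatorname{Card}\mathbb T}\le\prod_\ell\Big(2^{-k}+\frac1{2N_\ell}\Big)\le\frac{2^n}{N^{(k)}}.$$
Therefore $\operatorname{tr}(K^TK)\le n4^n\operatorname{Card}Z_k/N^{(k)}$. ■

## 8. Conclusion

Under the hypotheses of [14], the rank condition for the HS iteration is the qualitative form of the estimate $1-\rho(Q)\asymp\sigma_*$. For the standard schemes, the constants are independent of the image, of its size, and of $\alpha$. In that case the same pyramid describes where the iteration is slow and how many modes are slow. For instance, a uniform region of width $W$ forces at least a constant times $W^2$ iterations in the worst case over initial fields, because $S_k$ vanishes at its center for $2^k$ up to a fixed fraction of $W$.

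The estimates use only that $V$ is positive semidefinite. They therefore also cover multichannel or presmoothed quadratic data terms, with the rank condition replaced by the positive definiteness of $\sum_xV(x)$.

## Appendix A

We verify the facts used about the standard schemes.

First, $\lambda_{xy}\ge\gamma_1$ for nearest neighbors, which gives $\langle(\mathcal I-M)u,u\rangle\ge\gamma_1E(u)$. Conversely, $\lambda_{xy}\le1$, and $\lambda_{xy}=0$ unless $|x-y|_\infty\le1$. Such a pair is joined in $\Lambda$ by a path of at most $n$ nearest-neighbor edges, and each edge is used by at most $C(n)$ pairs. Hence (2.3) holds with $\Gamma=C(n)/\gamma_1$.

Next, let $W_m$ be the sum of $m$ independent steps $\zeta$ with law $\gamma_{|\zeta|_1}$. This law is invariant under sign changes of the coordinates. Averaging with it thus preserves the functions of the form $u\circ\varphi$, and (2.4) gives
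$$M^m(x,y)=\mathbb P\big(\varphi(x+W_m)=y\big).$$
Each coordinate of $W_m$ is a sum of $m$ independent centered variables with values in $[-1,1]$. By Hoeffding's inequality [9], its modulus is at least $R$ with probability at most $2e^{-R^2/(2m)}$. Since $\varphi$ does not increase distances, the first estimate in (6.1) follows.

Finally, let $\chi(\omega)=\mathbb E\cos(\omega\cdot\zeta)$. Keeping only the nearest-neighbor steps gives
$$1\mp\chi(\omega)\ge2\gamma_1\sum_\ell(1\mp\cos\omega_\ell)\ge\gamma_1\sum_\ell\sin^2\omega_\ell.$$
So $|\chi(\omega)|\le\exp(-\gamma_1\sum_\ell\sin^2\omega_\ell)$. Each pixel has $2^n$ preimages in $\mathbb T$, and Fourier inversion on $\mathbb T$ yields
$$M^m(x,y)\le2^n\prod_\ell\frac1{N_\ell}\sum_{q\in\mathbb Z}e^{-4\gamma_1mq^2/N_\ell^2}\le2^n\prod_\ell\Big(\frac1{N_\ell}+\sqrt{\frac\pi{4\gamma_1m}}\Big).$$
This is the second estimate in (6.1).

## Appendix B

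A simpler candidate for the gap uses ordinary structure tensors, capped by the diffusion rate of the window:
$$\sigma_{\rm w}=\max_b\ \min\Big\{b^{-2},\ \min_B\lambda_{\min}\Big(\frac1{b^n}\sum_{x\in B}\frac{g(x)g(x)^T}{\alpha+|g(x)|^2}\Big)\Big\}.$$
Here $B$ runs over the cubes of side $b$ contained in $\Lambda$. We show that $\sigma_{\rm w}$ is not comparable to $1-\rho(Q)$. The mechanism is a slowly turning kernel, as in the examples of [4].

Take the original scheme with $n=2$, $N_1=N_2=L\ge4$, and $\alpha=1$. Let $I(x)=|x|^2/(2L)$, so that $g(x)=x/L$. The rotation field $u(x)=(-x_2,x_1)$ satisfies $Vu=0$, $E(u)\le2L^2$, and $\|u\|^2\ge cL^4$. By Lemma 5.1,
$$1-\rho(Q)\le CL^{-2}.$$

On the other hand, $\alpha+|g|^2\le3$, and the covariance matrix of $g$ over a square of side $b$ is $\frac{b^2-1}{12L^2}\mathcal I$. Taking $b=\lceil\sqrt L\,\rceil$ gives $\sigma_{\rm w}\ge c/L$. Thus the ordinary tensors predict at most $CL$ iterations, whereas at least $cL^2$ are needed.
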